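\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}(X,Y)}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bz}{\bar z}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inT}{int}

\begin{document}

\begin{center}
{\large\bf On semiregularity and inexact Newton methods: a short proof}

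\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{small}
\begin{quote}
{\bf Abstract.}
Cibulka, Fabian, and Kruger proved the local linear convergence of an inexact Newton-type method for nonsmooth generalized equations in Banach spaces. They first show that the linearizations near the solution are uniformly regular, and then perturb them by the mappings describing the inexactness. Each stage rests on a separate perturbation theorem. We give a short and self-contained proof of the full statement which needs no uniform regularity. It works with finitely many fixed linearizations and finds the next iterate by summing one geometric series. The same computation yields their theorem on the semiregularity of a sum.

\smallskip
\noindent
{\bf Key Words.} linear openness, semiregularity, generalized equation, inexact Newton method, successive approximations

\smallskip
\noindent
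{\bf AMS Subject Classification (2020)} 49J53, 49M15, 65J15, 47J07.
\end{quote}
\end{small}

\section{Introduction}

The solvability of perturbed inclusions is governed by the \emph{regularity} of the mappings involved. Among the equivalent forms of this property (see \cite{book,Ioffe}) we need only one. A mapping $F:X\tto Y$ between metric spaces is \emph{open with a linear rate}, or \emph{regular}, around $(\bx,\by)\in\gph F$ if, for some $c>0$ and $\delta>0$,
\begin{equation}\label{eqOpen}
 \ball[y,c\tau]\subset F(\ball[x,\tau])
 \quad\mbox{whenever}\quad
 x\in\ball(\bx,\delta),\ \ y\in F(x)\cap\ball(\by,\delta),\ \ \tau\in[0,\delta).
\end{equation}
The supremum of all such $c$ is the \emph{modulus of surjection} $\sur F(\bx,\by)$; it is zero if there is no such $c$. Asking for the inclusion in \eqref{eqOpen} only at $(x,y)=(\bx,\by)$ gives the weaker property called \emph{semiregularity}.

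Both properties appear in the analysis of Newton's method for the generalized equation
\begin{equation}\label{GE}
 f(x)+F(x)\ni 0,
\end{equation}
where $f:X\to Y$ and $F:X\tto Y$ act between Banach spaces. Let $\cH:X\tto\cL$ be a substitute for the derivative of $f$, and let $R_k:X\times X\tto Y$ describe the residuals tolerated at step $k$. The method in question is the following: {\em having $x_k$, select any $A_k\in\cH(x_k)$ and take for $x_{k+1}$ a point such that}
\begin{equation}\label{Newton}
 \big(f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1})\big)\cap R_k(x_k,x_{k+1})\neq\emptyset .
\end{equation}
For a smooth $f$, this scheme is due to Dontchev and Rockafellar \cite{DR}, who analyzed it with a double fixed-point theorem. Cibulka, Dontchev, and Geoffroy \cite{CDG} treated a nonsmooth $f$ with $R_k$ independent of its second argument. The general case was settled by Cibulka, Fabian, and Kruger \cite[Theorem~5.1]{CFK}. Given a solution $\bx$ of \eqref{GE}, they assume that the linearizations
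\begin{equation}\label{GA}
 G_A(x):=f(\bx)+A(x-\bx)+F(x),\quad x\in X,
\end{equation}
with $A\in\cH(\bx)$ are regular around $(\bx,0)$, and they obtain a q-linearly convergent sequence from every starting point near $\bx$. The purpose of this note is to give a simpler proof of that theorem.

The only earlier proof of the full statement known to us is the one in \cite{CFK}, and it has two stages. The first shows that all $G_A$, with $A\in\cH(x)$ and $x$ near $\bx$, are metrically regular with a common constant on a common neighborhood. For this, $A$ is approximated by a member $B$ of a finite subset of $\cH(\bx)$, a quantitative Lyusternik--Graves theorem \cite[Theorem~5G.3]{book} is applied, and its conclusion is converted into a distance estimate. The second stage passes from $G_A$ to $G_A-R_k(x,\cdot)$ by a theorem on sums of set-valued mappings quoted from \cite{ACN}. A version of \cite[Theorem~5G.3]{book} also underlies the later analysis of the smooth case on manifolds in \cite{LSYZ}.

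Our observation is that the regularity of $G_A$ need not be established at all. We keep $G_B$ and treat $A-B$ as one more error, along with $R_k$. Only finitely many mappings $G_B$ occur, so a common neighborhood is automatic, and one sequence of successive approximations removes both errors at once. Thus the first stage disappears, and neither perturbation theorem is needed. The argument uses only the definitions and the convergence of Cauchy sequences.

The ingredients are not new. The successive approximations are those of Lyusternik \cite{L} and Graves \cite{G}. Their set-valued form is familiar from the coincidence theorems of Arutyunov \cite{A}, Arutyunov et al.\ \cite{AAGDO}, and Dontchev and Frankowska \cite{DF}, of which Proposition~\ref{propSum} is a variant. Solving the Newton subproblem through the linearization at the solution is a known device in the smooth exact case \cite{D}. The finite subset of $\cH(\bx)$ is taken from \cite{CFK}. What we add is the arrangement that makes one application of the iteration sufficient.

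In Section~\ref{secSum}, we carry out the iteration. As a by-product, we get the theorem on the semiregularity of a sum \cite[Theorem~4.4]{CFK}, which was derived there from Ekeland's variational principle (see also \cite{DS,HNT}). Section~\ref{secNewton} contains the convergence theorem, followed by comments on the sharpness of its constants.

\paragraph{Notation and terminology.}
We write $\ball(x,r)$ and $\ball[x,r]$ for open and closed balls, with $\ball[x,0]=\{x\}$, and $\ball_Z$ for the closed unit ball of a normed space $Z$. The graph and the domain of $F:X\tto Y$ are $\gph F$ and $\dom F$, and $\N_0:=\{0,1,2,\dots\}$. Bounded linear operators from $X$ to $Y$ form the space $\cL$. The \emph{measure of noncompactness} $\chi(\mathcal S)$ of $\mathcal S\subset\cL$ is the infimum of those $\mu>0$ for which $\mathcal S\subset\cA+\mu\ball_{\cL}$ with a finite $\cA\subset\mathcal S$. Upper semicontinuity of $\cH$ at $\bx$ is used only in the following form: for each $\varepsilon>0$, we have $\cH(x)\subset\cH(\bx)+\varepsilon\ball_{\cL}$ for all $x$ near $\bx$.

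\section{Successive approximations and semiregularity of the sum}\label{secSum}

We work in metric spaces, since this costs nothing. The next section needs only Banach spaces.

\begin{proposition}\label{propSum}
Let $(X,d)$ and $(Y,\varrho)$ be complete metric spaces, with $Y$ linear and $\varrho$ shift-invariant. Consider constants $\ell>0$, $\mu\ge0$, $c>\ell+\mu$, and $s\ge0$, a mapping $g:X\to Y$ which is Lipschitz with the constant $\mu$, mappings $\Phi,\Psi:X\tto Y$, and points $u_0\in X$, $v_0\in\Phi(u_0)$, $z_0\in\Psi(u_0)$. Put
$$
 U:=\ball[u_0,s],\qquad V:=\ball[v_0,cs],\qquad W:=\ball[z_0,\ell s].
$$
Assume that $\gph\Phi\cap(U\times V)$ and $\gph\Psi\cap(U\times W)$ are closed and that
\begin{itemize}
\item[\rm(i)] $\ball[v,c\tau]\subset\Phi(\ball[u,\tau])$ whenever $u\in U$, $v\in\Phi(u)\cap V$, and $\tau\in[0,s]$;
\item[\rm(ii)] $\Psi(u)\cap W\subset\Psi(u')+\ball[0,\ell\,d(u,u')]$ whenever $u,u'\in U$;
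\item[\rm(iii)] $\varrho(g(u_0),v_0+z_0)\le(c-\ell-\mu)s$.
\end{itemize}
Then $g(u)\in\Phi(u)+\Psi(u)$ for some $u\in U$.
\end{proposition}

\begin{proof}
Let $q:=(\ell+\mu)/c$ and $s_n:=(1-q)q^ns$, so that $\sum_{n\ge0}s_n=s$. We construct $u_n\in X$, $v_n\in\Phi(u_n)$, and $z_n\in\Psi(u_n)$ such that, for each $n\in\N_0$,
\begin{gather}
 \varrho(g(u_n),v_n+z_n)\le cs_n, \label{eqRes}\\
 d(u_n,u_{n+1})\le s_n,\qquad \varrho(v_n,v_{n+1})\le cs_n,\qquad \varrho(z_n,z_{n+1})\le\ell s_n. \label{eqInc}
\end{gather}
For $n=0$, inequality \eqref{eqRes} is (iii). Suppose that we have reached an index $n$, with \eqref{eqRes} valid for $n$ and \eqref{eqInc} valid for all smaller indices. Summing the latter, we get $(u_n,v_n,z_n)\in U\times V\times W$. Set
$$
 v_{n+1}:=g(u_n)-z_n .
$$
By \eqref{eqRes}, $v_{n+1}\in\ball[v_n,cs_n]$, so (i) gives $u_{n+1}\in\ball[u_n,s_n]$ with $v_{n+1}\in\Phi(u_{n+1})$. As $s_0+\dots+s_n\le s$, we have $u_{n+1}\in U$, so (ii) gives $z_{n+1}\in\Psi(u_{n+1})$ with $\varrho(z_n,z_{n+1})\le\ell s_n$. Thus \eqref{eqInc} holds. Since $g(u_n)=v_{n+1}+z_n$,
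$$
 \varrho(g(u_{n+1}),v_{n+1}+z_{n+1})\le\varrho(g(u_{n+1}),g(u_n))+\varrho(z_n,z_{n+1})\le(\mu+\ell)s_n=cs_{n+1},
$$
which completes the induction.

By \eqref{eqInc}, the triples $(u_n,v_n,z_n)$ converge to some $(u,v,z)\in U\times V\times W$. The closedness assumption gives $v\in\Phi(u)$ and $z\in\Psi(u)$, and \eqref{eqRes} gives $g(u)=v+z$.
\end{proof}

For a constant $g$ we recover \cite[Theorem~4.4]{CFK}, with the same radii. This statement is not used later.

\begin{corollary}\label{corSum}
Let $X$ and $Y$ be as in Proposition~\ref{propSum}. Consider mappings $F,G:X\tto Y$, points $\bx\in X$, $\by\in F(\bx)$, $\bz\in G(\bx)$, and constants $r>0$ and $0<\ell<c<c'$. Assume that $\gph F\cap(\ball[\bx,2r]\times\ball[\by,2c'r])$ and $\gph G\cap(\ball[\bx,2r]\times\ball[\bz,2\ell r])$ are closed, that
$$
 \ball(v,c'\tau)\subset F(\ball(x,\tau))\quad\mbox{for all}\quad x\in\ball(\bx,r),\ \ v\in F(x)\cap\ball(\by,c'r),\ \ \tau\in(0,r),
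$$
and that
$$
 G(x)\cap\ball(\bz,\ell r)\subset G(x')+\ball[0,\ell\,d(x,x')]\quad\mbox{for all}\quad x,x'\in\ball(\bx,2r).
$$
Then $\ball(\by+\bz,(c-\ell)t)\subset(F+G)(\ball(\bx,t))$ for each $t\in(0,r)$.
\end{corollary}

\begin{proof}
Given $y\in\ball(\by+\bz,(c-\ell)t)$, let $s:=\varrho(y,\by+\bz)/(c-\ell)<t$. Since $\ball[v,c\tau]\subset\ball(v,c'\tau)$ for $\tau>0$, Proposition~\ref{propSum} applies with $(\Phi,\Psi):=(F,G)$, $(u_0,v_0,z_0):=(\bx,\by,\bz)$, $g\equiv y$, and $\mu:=0$.
\end{proof}

\section{Convergence of the inexact Newton method}\label{secNewton}

The following statement is \cite[Theorem~5.1]{CFK}. We leave out the continuity of $f$ and the condition on the domains of $R_k$ imposed there, because we do not use them. The finiteness of $\chi(\cH(\bx))$ and the regularity of $G_A$ for $A\in\cH(\bx)$ are contained in \eqref{H1}.

\begin{theorem}\label{thmMain}
Let $X$ and $Y$ be Banach spaces, and let $\bx$ solve \eqref{GE}, where $f:X\to Y$ and the graph of $F:X\tto Y$ is closed. Consider a mapping $\cH:X\tto\cL$, upper semicontinuous at $\bx\in\inT\dom\cH$, and mappings $R_k:X\times X\tto Y$, $k\in\N_0$, with closed graphs and with $0\in R_k(\bx,\bx)$. Let $G_A$ be given by \eqref{GA}. Assume that, for some positive $a$, $\gamma$, and $\ell$,
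\begin{gather}
 \chi(\cH(\bx))+\ell+\gamma<\sigma:=\inf_{A\in\cH(\bx)}\sur G_A(\bx,0), \label{H1}\\
 \lim_{x\to\bx,\ x\ne\bx}\frac{\sup_{A\in\cH(x)}\|f(x)-f(\bx)-A(x-\bx)\|}{\|x-\bx\|}=0, \label{H2}\\
 \limsup_{x\to\bx,\ x\ne\bx}\frac{\sup_{k\in\N_0}\dist(0,R_k(x,\bx))}{\|x-\bx\|}<\gamma, \label{H3}
\end{gather}
and, whenever $x,u,u'\in\ball(\bx,a)$ and $k\in\N_0$,
\begin{equation}\label{H4}
 R_k(x,u)\cap\ball(0,a)\subset R_k(x,u')+\ell\|u-u'\|\ball_Y .
\end{equation}
Then there are $t\in(0,1)$ and $r>0$ such that every $x_0\in\ball(\bx,r)$ starts a sequence $(x_k)$ in $\ball(\bx,r)$ satisfying \eqref{Newton} and
$$
 \|x_{k+1}-\bx\|\le t\|x_k-\bx\|\quad\mbox{for each}\quad k\in\N_0 .
$$
The operator $A_k\in\cH(x_k)$ may be chosen arbitrarily at each step.
\end{theorem}

\begin{proof}
We may assume that $\bx=0$. By \eqref{H1}, there are $\mu>\chi(\cH(0))$ and $c<\sigma$ with $\mu+\ell+\gamma<c$. Put
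$$
 t:=\frac{\gamma}{c-\ell-\mu}\in(0,1).
$$
Choose a finite set $\cA\subset\cH(0)$ such that $\cH(0)\subset\cA+\mu'\ball_{\cL}$ for some $\mu'\in(0,\mu)$. Fix $r>0$ so small that $\max\{r,cr\}\le a$ and
\begin{itemize}
\item[(a)] $\emptyset\ne\cH(x)\subset\cA+\mu\ball_{\cL}$ whenever $\|x\|<r$;
\item[(b)] $\|f(x)-f(0)-Ax\|+\dist(0,R_k(x,0))<\gamma\|x\|$ whenever $0<\|x\|<r$, $A\in\cH(x)$, and $k\in\N_0$;
\item[(c)] $\ball[v,c\tau]\subset G_B(\ball[u,\tau])$ whenever $B\in\cA$, $\|u\|<r$, $v\in G_B(u)\cap\ball(0,cr)$, and $\tau\in[0,r)$.
\end{itemize}
Here (a) comes from the upper semicontinuity of $\cH$ at $0\in\inT\dom\cH$, and (b) from \eqref{H2} and \eqref{H3}. Property (c) is \eqref{eqOpen} for finitely many mappings, each with the modulus of surjection greater than $c$.

Fix any $x\in\ball(0,r)$, $A\in\cH(x)$, and $k\in\N_0$. By induction, it suffices to find $x'\in X$ such that
\begin{equation}\label{eqStep}
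 \big(f(x)+A(x'-x)+F(x')\big)\cap R_k(x,x')\ne\emptyset\quad\mbox{and}\quad\|x'\|\le t\|x\|.
\end{equation}
Let $e:=f(x)-f(0)-Ax$. By (a) and (b), there are $B\in\cA$ and $z_0\in-R_k(x,0)$ with
\begin{equation}\label{eqStart}
 \|B-A\|\le\mu\quad\mbox{and}\quad\|e\|+\|z_0\|\le\gamma\|x\|
\end{equation}
(if $x=0$, take $z_0:=0$). The mapping $g(u):=(B-A)u-e$ is Lipschitz with the constant $\mu$, and
\begin{equation}\label{eqSplit}
 f(x)+A(u-x)+F(u)=G_B(u)-g(u)\quad\mbox{for each}\quad u\in X.
\end{equation}
We apply Proposition~\ref{propSum} with these $g$ and $z_0$ and with
$$
 \Phi:=G_B,\qquad\Psi:=-R_k(x,\cdot),\qquad u_0:=0,\qquad v_0:=0,\qquad s:=t\|x\|<r.
$$
Both graphs are closed, and $0\in G_B(0)$ because $0$ solves \eqref{GE}. Condition (i) follows from (c). Condition (ii) follows from \eqref{H4}, since $x$ and $U$ lie in $\ball(0,a)$ and every $z\in W$ satisfies $\|z\|\le\gamma\|x\|+\ell s<cr\le a$. Condition (iii) follows from \eqref{eqStart}, since $\|e+z_0\|\le\gamma\|x\|=(c-\ell-\mu)s$.

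We obtain $x'$ with $\|x'\|\le t\|x\|$ and $g(x')\in G_B(x')-R_k(x,x')$. In view of \eqref{eqSplit}, this is \eqref{eqStep}.
\end{proof}

\begin{remark}
Denote by $\gamma_0$ the left-hand side of \eqref{H3}. Letting $\gamma\downarrow\gamma_0$, $\mu\downarrow\chi(\cH(\bx))$, and $c\uparrow\sigma$ in the proof, we see that every $t\in(t_*,1)$ is admissible, where
$$
 t_*:=\frac{\gamma_0}{\sigma-\chi(\cH(\bx))-\ell}\qquad(t_*:=0\ \mbox{ if }\ \sigma=\infty).
$$
This rate is attained for $X=Y=\R$, $f(x)=\sigma x$, $\cH\equiv\sigma$, $F\equiv0$, and $R_k(x,u)=\gamma_0x+\ell u$, where \eqref{Newton} reads $x_{k+1}=t_*x_k$.

If $\gamma_0=0$, we also get the superlinear convergence stated in \cite[Remark~5.2]{CFK}. Take radii $r_1\ge r_2\ge\cdots$ such that \eqref{eqStep} is solvable with $t=2^{-j}$ on $\ball(\bx,r_j)$. Start in $\ball(\bx,r_1)$ and, at step $k$, use the largest $j\le k+1$ with $x_k\in\ball(\bx,r_j)$. Each step at least halves the distance to $\bx$, so the indices $j$ used tend to infinity.
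\end{remark}

We close by showing that the loss of $\chi(\cH(\bx))$ in \eqref{H1}, caused by replacing $A$ with $B$, is unavoidable.

\begin{example}
Let $X=Y$ be a real Hilbert space with an orthonormal basis $(e_n)_{n\ge1}$ and the identity operator $I$. Let $\bx:=0$, $f:=I$, and $R_k\equiv0$, and let $F$ be the metric projection onto the set $\{u:\ |\langle u,e_n\rangle|\le n^{-2}\mbox{ for all }n\}$. For $n\ge2$, put
$$
 P_nu:=u-\langle u,e_n\rangle e_n\quad\mbox{and}\quad w_n:=n^{-1}e_1+2n^{-2}e_n .
$$
Define $\cH(0):=\{I,P_2,P_3,\dots\}$, $\cH(w_n):=\{P_n\}$, and $\cH(x):=\{I\}$ elsewhere.

All values of $\cH$ lie in $\cH(0)\subset I+\ball_{\cL}$, so $\cH$ is upper semicontinuous at $0$ and $\chi(\cH(0))\le1$. Condition \eqref{H2} holds because $\|w_n-P_nw_n\|\le(2/n)\|w_n\|$, while \eqref{H3} and \eqref{H4} hold with any positive constants. The mappings $G_I$ and $G_{P_n}$ act coordinatewise by continuous piecewise linear functions. All slopes are at least $1$, except in the $n$th coordinate of $G_{P_n}$, where the function is the identity near $0$. Hence $\sigma\ge1$. However, $w_n\to0$ and
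$$
 \langle f(w_n)+P_n(u-w_n)+F(u),e_n\rangle\ge2n^{-2}-n^{-2}>0\quad\mbox{for each}\quad u\in X,
$$
so no step of \eqref{Newton} can be made from $x_0:=w_n$. Therefore Theorem~\ref{thmMain} becomes false if $\chi(\cH(\bx))$ in \eqref{H1} is multiplied by any constant from $[0,1)$.
\end{example}

\begin{thebibliography}{00}

\bibitem{ACN} S. Adly, R. Cibulka, H. Van Ngai, Newton's method for solving inclusions using set-valued approximations, SIAM J. Optim. 25 (2015) 159--184.

\bibitem{A} A.V. Arutyunov, Covering mappings in metric spaces and fixed points, Dokl. Math. 76 (2007) 665--668.

\bibitem{AAGDO} A. Arutyunov, E. Avakov, B. Gel'man, A. Dmitruk, V. Obukhovskii, Locally covering maps in metric spaces and coincidence points, J. Fixed Point Theory Appl. 5 (2009) 105--127.

\bibitem{CDG} R. Cibulka, A.L. Dontchev, M.H. Geoffroy, Inexact Newton methods and Dennis--Mor\'e theorems for nonsmooth generalized equations, SIAM J. Control Optim. 53 (2015) 1003--1019.

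\bibitem{CFK} R. Cibulka, M. Fabian, A.Y. Kruger, On semiregularity of mappings, J. Math. Anal. Appl. 473 (2019) 811--836. Statements are numbered as in arXiv:1711.04420.

\bibitem{D} A.L. Dontchev, Local convergence of the Newton method for generalized equations, C. R. Acad. Sci. Paris S\'er. I Math. 322 (1996) 327--331.

\bibitem{DF} A.L. Dontchev, H. Frankowska, Lyusternik--Graves theorem and fixed points, Proc. Amer. Math. Soc. 139 (2011) 521--534.

\bibitem{DR} A.L. Dontchev, R.T. Rockafellar, Convergence of inexact Newton methods for generalized equations, Math. Program. Ser. B 139 (2013) 115--137.

\bibitem{book} A.L. Dontchev, R.T. Rockafellar, Implicit Functions and Solution Mappings, second ed., Springer, 2014.

\bibitem{DS} M. Durea, R. Strugariu, Filling the gap between metric regularity and fixed points: the linear openness of compositions, arXiv:1101.5959 (2011).

\bibitem{G} L.M. Graves, Some mapping theorems, Duke Math. J. 17 (1950) 111--114.

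\bibitem{HNT} V.N. Huynh, H.T. Nguyen, M. Th\'era, Metric regularity of the sum of multifunctions and applications, J. Optim. Theory Appl. 160 (2014) 355--390.

\bibitem{Ioffe} A.D. Ioffe, Metric regularity -- a survey. Part 1. Theory, J. Aust. Math. Soc. 101 (2016) 188--243.

\bibitem{LSYZ} M.S. Louzeiro, G.N. Silva, J. Yuan, D. Zhang, Inexact Newton methods for solving generalized equations on Riemannian manifolds, arXiv:2303.10554 (2023).

\bibitem{L} L.A. Lyusternik, On the conditional extrema of functionals, Mat. Sbornik 41 (1934) 390--401 (in Russian).

\end{thebibliography}
\end{document}
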